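\documentclass[notitlepage,reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tav}{t_{\mathrm{av}}}

\begin{document}

\title[Criteria for Exponential Convergence]{Criteria for Exponential Convergence of Birth and Death Processes in Finite Interactive Random Environments}
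\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper characterizes exponential convergence to stationarity for positive recurrent birth and death processes that interact with an environment having $k<\infty$ states, that is, for level-dependent quasi-birth-and-death processes with $k$ phases. When the birth rates are bounded, we show that exponential convergence in total variation is equivalent to three inequalities for the invariant measure, the mean commute times and the hitting probabilities. No reversibility, monotonicity, uniform mixing of the environment or regular dependence on the level is required.

For arbitrary rates, we characterize exponential convergence in $L^2$ by one constant built from the same data. For product-form models this constant also decides exponential convergence in total variation. It determines the relaxation time of time averages within a factor of order $k$ in each direction, and this order is optimal. The upper estimate holds with a uniform constant on a class of finite transition graphs if and only if the class has bounded pathwidth.
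\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

For a positive recurrent birth-death process with birth rates $\lambda_n$ and stationary probabilities $\pi_n$, the question of exponential convergence has a complete answer \cite{Chen00,Miclo}. Convergence is exponential, in total variation or equivalently in $L^2(\pi)$, if and only if
\begin{equation}\label{eq:classical}
\sup_{n\ge1}\ \Big(\sum_{j\ge n}\pi_j\Big)\Big(\sum_{j<n}\frac1{\pi_j\lambda_j}\Big)<\infty .
\end{equation}

In many queueing and population models, the birth-death component $N$ is coupled with an environment $Z$, and each influences the other. Pang, Sarantsev and Suhov \cite{PSS} consider joint generators of the form
\begin{equation}\label{eq:PSS}
\mathcal M_zf(n,z)+r_n(z)^{-1}\mathcal A_nf(n,z),\qquad r_n(z)=\prod_{j=1}^n\frac{\lambda_{j-1}(z)}{\mu_j(z)} .
\end{equation}
Here $\mathcal M_z$ is the birth-death generator with rates $\lambda_n(z),\mu_n(z)$, and the environment generators $\mathcal A_n$ share an invariant measure $v$. The joint process then has the product-form invariant measure $r_n(z)v(z)$. The convergence results in \cite{PSS} dominate $N$ by a single stable birth-death process, uniformly in $z$. This gives sufficient conditions, which cannot detect an effect of the interaction on the speed of convergence.

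In this article, we find counterparts of \eqref{eq:classical} for environments with $k<\infty$ states. We allow any interaction, whether or not it has the form \eqref{eq:PSS}. The process $X=(N,Z)$ is assumed irreducible, non-explosive and positive recurrent, with invariant distribution $\pi$. Write $T_x$ for the hitting time of $x$, and fix a state $o$ with $N=0$. The results are as follows.

\begin{itemize}
\item[(a)] Suppose that the birth rates are bounded. Then $X$ converges exponentially in total variation if and only if there are $C<\infty$ and $\beta\in(0,1)$ such that
\[
\pi(x)\le C\beta^n,\qquad \pi(x)\,(\EE_oT_x+\EE_xT_o)\le C,\qquad \PP_x(T_y<T_o)\,\PP_y(T_x<T_o)\le\beta^{|n-n'|}
\]
for all states $x=(n,z)$ and $y=(n',z')$ other than $o$ (Theorem \ref{thm:TV}). The death rates and the rates of the environment are unrestricted.
\item[(b)] For arbitrary rates, $X$ converges exponentially in $L^2(\pi)$ if and only if the constant $\delta_*$ in \eqref{eq:delta} is finite. The relaxation time of time averages lies between $\delta_*/(176k)$ and $16k\delta_*$ (Theorem \ref{thm:L2}).
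\item[(c)] For the models \eqref{eq:PSS}, again with arbitrary rates, $\delta_*<\infty$ is also necessary and sufficient for exponential convergence in total variation. If their birth rates are bounded, the middle inequality in (a) is by itself necessary and sufficient (Theorem \ref{thm:product}).
\item[(d)] Both factors in (b) have the optimal order in $k$. An upper bound by a constant multiple of $\delta_*$ holds for all chains on a class of finite connected graphs exactly when the class has bounded pathwidth (Theorem \ref{thm:width}).
\end{itemize}

Exponential convergence is a statement about exponential moments of hitting times, yet the criteria use only hitting probabilities and first moments. In (a), we pass from the latter to the former by erasing loops. A self-avoiding path within $r$ levels has at most $kr$ states, so the exponential cost of its duration is linear in $r$. The third inequality in (a) pays for this cost, and a continuity argument closes the estimate.

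Examples show that none of the three inequalities in (a) can be omitted. We also give a product-form model that converges exponentially although none of its frozen birth-death processes does. Thus the joint process need not follow the slower of its components, as was suggested at the end of \cite[Section 5]{PSS}.

Two cases are not settled here. Infinite environments, including the diffusive ones of \cite{PSS}, are not covered. If the birth rates are unbounded and the balance condition behind (c) fails, we obtain only sufficient conditions for exponential convergence in total variation.

\subsection{Literature review}
Condition \eqref{eq:classical} comes from the weighted Hardy inequality \cite{Muckenhoupt}. It was brought to birth-death processes by Miclo \cite{Miclo} and M.-F. Chen \cite{Chen00}; see also \cite{Chen10}. Queues in interactive environments are studied in \cite{OKDK,PSBS,PSS}.

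Our processes are the level-dependent quasi-birth-and-death processes of \cite{BT,LR}. Criteria for their positive recurrence appear in \cite{CKO,HZZ}. Bean, Pollett and Taylor \cite{BPT} study their decay parameter and quasi-stationary distributions through nonlinear matrix equations that contain the spectral parameter. For chains that are homogeneous or asymptotically homogeneous in the level, conditions for geometric ergodicity or for a spectral gap are given in \cite{HL,MTZZ,ST}. To our knowledge, the literature contains no criterion of the type \eqref{eq:classical} for general level-dependent rates with several phases.

Without reversibility, geometric ergodicity does not imply an $L^2$ spectral gap \cite{KM}. The relaxation time in (b) is the inverse of Chatterjee's singular value gap \cite{Chatterjee}, which is studied in continuous time by Eberle and L\"orler \cite{EL}. Hermon \cite{Hermon} relates relaxation times of finite chains to hitting times of all large sets, whereas (b) involves only pairs of states. Like \cite{EL}, we use a theorem of Wei \cite{Wei} to pass from resolvents to semigroups.

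J. Chen \cite{JChen} has recently characterized Hardy's inequality with matrix weights. He bounds the norm of a Volterra operator by the trace norms of its restrictions across cuts, with a loss linear in the dimension. Our Lemma \ref{lem:cut} is a version of this principle for dominated positive kernels. We include a direct proof, but claim no novelty for the principle. The loop-erasure factorization used for (a) is classical \cite{LL}. For (c) we combine the Donsker--Varadhan functional \cite{DV} with a decomposition into cycles of bounded length, as in \cite{Mathieu}. The tree in (d) is in the spirit of Stegenga's example \cite{Stegenga}, which shows that single intervals do not suffice to test Carleson measures for the Dirichlet space.

\subsection{Organization of the article}
\textsc{Section} \ref{sec:model} describes the model and the quantities that enter the criteria. \textsc{Section} \ref{sec:TV} treats total variation. \textsc{Section} \ref{sec:L2} treats $L^2$ convergence and the product-form models. Each of these two sections ends with examples. \textsc{Section} \ref{sec:width} concerns the dependence on $k$. The \textsc{Appendix} proves two auxiliary inequalities.

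\subsection{Notation}
We write $\NN=\{0,1,\ldots\}$ and $\|P-P'\|_{\mathrm{TV}}=\sup_A|P(A)-P'(A)|$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and $\|\cdot\|$ also denotes the operator norm. We put $\Pi f=\pi(f)=\sum_x\pi(x)f(x)$. For a set or a state $A$, let $T_A=\inf\{t\ge0:X(t)\in A\}$. A supremum over the empty set is zero.

\section{Finite Jump Environment}\label{sec:model}

\subsection{Model construction}
Let $|\cZ|=k$. Let $\cX\subseteq\NN\times\cZ$ contain at least two states, including one of the form $(0,z)$. The \emph{level} of $x=(n,z)$ is $\ell(x)=n$, and $S_n$ is the set of states at level $n$. The process $X=(N,Z)$ has a conservative rate matrix $Q=(q(x,y))$ on $\cX$ with
\[
q(x,y)=0\quad\text{whenever}\quad|\ell(x)-\ell(y)|>1 .
\]
In particular, $N$ and $Z$ may jump together. The \emph{birth rate} at $x$ is $\lambda(x)=\sum_{y\in S_{\ell(x)+1}}q(x,y)$.

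\begin{assumption}\label{as:basic}
The process $X$ is irreducible, non-explosive and positive recurrent.
\end{assumption}

Let $P^t$ be the transition function and $\pi$ the invariant distribution. We call $X$ \emph{exponentially ergodic} if $\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le C(x)e^{-ct}$ for some $c>0$, some finite function $C$, and all $x,t$. An asterisk marks objects associated with the time reversal, whose rates are $q^*(x,y)=\pi(y)q(y,x)/\pi(x)$.

\subsection{Hitting characteristics}
Fix a state $o$, called the \emph{root}. For $x,y\ne o$, define
\[
h(x,y)=\PP_x(T_y<T_o),\qquad K(y)=\EE_oT_y+\EE_yT_o,\qquad \Gamma(x,y)=\EE_x\int_0^{T_o}\one_{\{X(t)=y\}}\,dt .
\]
We extend $h$ and $\Gamma$ by zero at $o$. The strong Markov property, the occupation formula for regeneration cycles and time reversal give (see \cite[Chapter 2]{AF})
\begin{gather}
h(x,y)h(y,w)\le h(x,w),\qquad \Gamma(x,y)=h(x,y)\Gamma(y,y),\qquad \Gamma(y,y)=\pi(y)K(y),\label{eq:basic}\\
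\Gamma(x,y)=K(x)h^*(y,x)\pi(y),\qquad \pi(y)=\pi(o)\sum_{x\ne o}q(o,x)\Gamma(x,y).\label{eq:cycle}
\end{gather}
Set
\[
\theta_*=\sup\big\{\theta\ge0:\ \EE_xe^{\theta T_o}<\infty\text{ for all }x\in\cX\big\}.
\]
We use the classical fact that under Assumption \ref{as:basic}, for any root, $X$ is exponentially ergodic if and only if $\theta_*>0$; see \cite{Tweedie} and \cite[Chapter 4]{ChenBook}.

\begin{remark}\label{rem:matrices}
The data $\pi,h,K$ are given by the usual matrix-analytic formulas \cite{BT,LR}. Delete the root, and let $\mathsf U_n,\mathsf A_n,\mathsf D_n$ be the blocks of $Q$ from level $n$ to levels $n+1,n,n-1$. The matrices of upward and downward first-passage probabilities satisfy
\[
\mathsf F_n=-(\mathsf A_n+\mathsf D_n\mathsf F_{n-1})^{-1}\mathsf U_n,\qquad
\mathsf G_n=-(\mathsf A_n+\mathsf U_n\mathsf G_{n+1})^{-1}\mathsf D_n .
\]
The first recursion starts from $\mathsf F_{-1}=0$. The second starts from $\mathsf G_L=0$, and then $L\to\infty$. The blocks of $\Gamma$ are
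\[
\Gamma_{nn}=-(\mathsf A_n+\mathsf D_n\mathsf F_{n-1}+\mathsf U_n\mathsf G_{n+1})^{-1},\qquad
\Gamma_{jn}=\begin{cases}\mathsf F_j\cdots\mathsf F_{n-1}\Gamma_{nn},&j<n,\\ \mathsf G_j\cdots\mathsf G_{n+1}\Gamma_{nn},&j>n.\end{cases}
\]
Now \eqref{eq:basic} and \eqref{eq:cycle} determine $\pi,h,h^*$ and $K$. All matrices have size at most $k\times k$, and no spectral parameter occurs. \hfill$\Box$
\end{remark}

\section{Exponential Convergence in Total Variation}\label{sec:TV}

\subsection{Main result}
In this section the root lies at level $0$.

\begin{assumption}\label{as:birth}
The birth rates satisfy $0<\bar\lambda:=\sup_x\lambda(x)<\infty$.
\end{assumption}

A bound on the birth rates also enters the coupling proofs in \cite[Section 4]{PSS}. Define
\begin{equation}\label{eq:three}
a=\sup_{x\ne o}\pi(x)K(x),\quad
\rho=\sup_{\ell(x)\ne\ell(y)}\big(h(x,y)h(y,x)\big)^{1/|\ell(x)-\ell(y)|},\quad
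\sigma=\limsup_{n\to\infty}\pi(S_n)^{1/n}.
\end{equation}

\begin{theorem}\label{thm:TV}
Under Assumptions \ref{as:basic} and \ref{as:birth}, the process $X$ is exponentially ergodic if and only if
\[
a<\infty,\qquad\rho<1,\qquad\sigma<1 .
\]
More precisely, with $\beta=\max(\rho,\sigma)$,
\begin{equation}\label{eq:theta}
\frac{(1-\beta)^3}{840\,k^3a}\ \le\ \theta_*\ \le\ \min\Big\{\frac1a,\ \bar\lambda\,(\beta^{-2}-1)\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Let $P$ be an irreducible, aperiodic, positive recurrent stochastic matrix that is block tridiagonal with blocks of size at most $k$. The process with $Q=P-I$ has bounded rates and the same $\pi,h,K$. Its hitting times have an exponential moment exactly when those of $P$ do. Hence the three conditions characterize geometric ergodicity of every such $P$. After grouping consecutive integers into levels, this includes chains on $\NN$ with bounded jumps. \hfill$\Box$
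\end{remark}

\begin{proof}
It suffices to prove \eqref{eq:theta}. Step 1 gives the upper bound, and Steps 2--6 give the lower bound.

\medskip

{\it Step 1.} Let $0<\theta<\theta_*$ and $V(x)=\EE_xe^{\theta T_o}$. For $x\neq o$ and any stopping time $\zeta$, the strong Markov property gives $V(x)\ge V(x)\,\EE_x[e^{\theta\zeta};\zeta<T_o,X(\zeta)=x]$. Therefore
\begin{equation}\label{eq:loop}
\EE_x\big[e^{\theta\zeta};\ \zeta<T_o,\ X(\zeta)=x\big]\le1 .
\end{equation}
Taking $\zeta=t$ and integrating in $t$, we get $\Gamma(x,x)\le1/\theta$. Thus $a\le1/\theta$.

The births can be obtained by thinning a Poisson process of rate $\bar\lambda$. So any random time $\zeta$ by which at least $r$ births have occurred satisfies $\EE_xe^{-\theta\zeta}\le b^{-r}$, where $b=1+\theta/\bar\lambda$. Let $\zeta$ be the first visit to $x$ after $T_y$. This round trip needs at least $r=|\ell(x)-\ell(y)|$ births. By the Cauchy--Schwarz inequality and \eqref{eq:loop},
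\[
\big(h(x,y)h(y,x)\big)^2=\PP_x(\zeta<T_o)^2\le\EE_x[e^{\theta\zeta};\zeta<T_o]\ \EE_xe^{-\theta\zeta}\le b^{-r}.
\]
Hence $\rho\le b^{-1/2}$. In the same way, $h(x,y)^2\le V(x)b^{-(\ell(y)-1)}$ if $\ell(x)\le1\le\ell(y)$. The sum in \eqref{eq:cycle} involves finitely many $x$, all with $\ell(x)\le1$, and $\Gamma(x,y)\le a\,h(x,y)$. It follows that $\sigma\le b^{-1/2}$. This proves the upper bound.

\medskip

{\it Step 2.} From now on assume that $a<\infty$ and $\eps:=1-\beta>0$. Note that $\eps\le1$ and $\beta<e^{-\eps}$. Let $D_n=\{x\ne o:\ell(x)\le n\}$, and fix $D=D_L$ with $L\ge1$. Write $Q_B$ for the submatrix of $Q$ indexed by $B\subseteq D$. By the Perron--Frobenius theorem, the largest real part of an eigenvalue of $Q_D$ is itself an eigenvalue, say $-\theta_D<0$. For $0\le\theta<\theta_D$, define
\[
\Gamma^B_\theta=\int_0^\infty e^{\theta t}e^{tQ_B}\,dt=(-Q_B-\theta)^{-1}.
\]
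These matrices are nonnegative, their entries increase with $\theta$ and $B$, and $\partial_\theta\Gamma^B_\theta=(\Gamma_\theta^B)^2$. Consequently,
\[
\Lambda_\theta^B(x):=\partial_\theta\log\Gamma^B_\theta(x,x)=\sum_{y\in B}\Gamma^B_\theta(x,y)\,\EE_y\big[e^{\theta T_x};T_x<T_{B^c}\big]
\]
increases with $B$. Put $\phi(\theta)=\max_{x\in D}\int_0^\theta\Lambda^D_s(x)\,ds$. Then
\begin{equation}\label{eq:diag}
\Gamma^B_\theta(x,x)\le e^{\phi(\theta)}\,\Gamma_0^B(x,x),\qquad x\in B\subseteq D .
\end{equation}
The function $\phi$ is continuous and nondecreasing, and $\phi(0)=0$. All eigenvalues of $\Gamma_\theta^D$ have positive real part, so its trace is at least $(\theta_D-\theta)^{-1}$. Hence $\phi(\theta)\to\infty$ as $\theta\uparrow\theta_D$.

\medskip

{\it Step 3.} We claim that
\begin{equation}\label{eq:erase}
\Gamma^B_\theta(x,y)\le e^{|B|\phi(\theta)}\,\Gamma^B_0(x,y),\qquad x,y\in B\subseteq D .
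\end{equation}
For $x=y$ this follows from \eqref{eq:diag}. For $x\ne y$, decomposition at the last visit to $x$, or block inversion, gives
\[
\Gamma_\theta^B(x,y)=\Gamma^B_\theta(x,x)\sum_{u\in B\setminus\{x\}}q(x,u)\,\Gamma_\theta^{B\setminus\{x\}}(u,y).
\]
The same identity holds at $\theta=0$. So \eqref{eq:erase} follows from \eqref{eq:diag} by induction on $|B|$.

\medskip

{\it Step 4.} Fix $x\in D$. We sort the paths from $x$ to $x$ by their range. Let
\[
B_r=\{y\in D:|\ell(y)-\ell(x)|\le r\},\qquad W_r=B_r\setminus B_{r-1}.
\]
Then $|B_r|\le k(2r+1)$ and $|W_r|\le2k$. We have the finite sum $\Gamma_\theta^D(x,x)=\sum_{r\ge0}I_r(\theta)$, where $I_0(\theta)=\Gamma_\theta^{B_0}(x,x)$ and, for $r\ge1$,
\[
I_r(\theta)=\Gamma_\theta^{B_r}(x,x)-\Gamma_\theta^{B_{r-1}}(x,x)=\sum_{u\in B_{r-1}}\sum_{w\in W_r}\Gamma_\theta^{B_{r-1}}(x,u)\,q(u,w)\,\Gamma^{B_r}_\theta(w,x).
\]
The last equality is the decomposition at the first exit from $B_{r-1}$. Differentiation yields
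\begin{equation}\label{eq:Iprime}
\begin{split}
I_r'(\theta)={}&\sum_{y,u,w}\Gamma_\theta^{B_{r-1}}(x,y)\,\Gamma_\theta^{B_{r-1}}(y,u)\,q(u,w)\,\Gamma^{B_r}_\theta(w,x)\\
&+\sum_{y,u,w}\Gamma_\theta^{B_{r-1}}(x,u)\,q(u,w)\,\Gamma^{B_r}_\theta(w,y)\,\Gamma^{B_r}_\theta(y,x).
\end{split}
\end{equation}
Each term has three factors to which \eqref{eq:erase} applies. Therefore
\begin{equation}\label{eq:Icompare}
I_r'(\theta)\le e^{3k(2r+1)\phi(\theta)}I_r'(0).
\end{equation}
At $\theta=0$, for $B\subseteq D$ and states in the relevant sets, we have
\[
\Gamma_0^B(v,y)\le a\,h(v,y),\qquad \sum_u\Gamma_0^{B_{r-1}}(v,u)q(u,w)\le h(v,w),\qquad \Gamma_0^B(v,x)\le h(v,x)\Gamma_0^D(x,x).
\]
Here the middle sum is the probability of leaving $B_{r-1}$ by a jump to $w$. Inserting these bounds in \eqref{eq:Iprime}, we obtain
\[
\frac{I_r'(0)}{\Gamma_0^D(x,x)}\le a\sum_{y\in B_r}\sum_{w\in W_r}\big[h(x,y)h(y,w)h(w,x)+h(x,w)h(w,y)h(y,x)\big].
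\]
By \eqref{eq:basic}, each triple product is at most $h(x,w)h(w,x)\le\rho^r\le e^{-\eps r}$. Hence
\begin{equation}\label{eq:Izero}
I_r'(0)\le4ak^2(2r+1)e^{-\eps r}\,\Gamma_0^D(x,x).
\end{equation}
Both \eqref{eq:Icompare} and \eqref{eq:Izero} also hold for $r=0$, since $I_0'(\theta)=\sum_{y\in B_0}\Gamma_\theta^{B_0}(x,y)\Gamma_\theta^{B_0}(y,x)$.

\medskip

{\it Step 5.} By Step 2, there is $\theta_1\in(0,\theta_D)$ with $\phi(\theta_1)=\eps/(12k)$. Let $\theta\le\theta_1$. Using $\Gamma^D_\theta(x,x)\ge\Gamma_0^D(x,x)$, \eqref{eq:Icompare} and \eqref{eq:Izero}, we find
\[
\Lambda_\theta^D(x)\le4ak^2e^{\eps/4}\sum_{r\ge0}(2r+1)e^{-\eps r/2}\le\frac{8e^{1/4}ak^2}{(1-e^{-\eps/2})^2}\le\frac{70ak^2}{\eps^2}.
\]
The last inequality uses $1-e^{-\eps/2}\ge(1-e^{-1/2})\eps$. Integrating over $[0,\theta_1]$ and maximizing over $x$ gives $\eps/(12k)\le70ak^2\eps^{-2}\theta_1$. In other words,
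\[
\theta_1\ge\theta_0:=\frac{\eps^3}{840k^3a}.
\]
The number $\theta_0$ does not depend on $L$. By \eqref{eq:erase}, entry by entry,
\begin{equation}\label{eq:uniform}
\Gamma^B_{\theta_0}\le e^{\eps|B|/(12k)}\,\Gamma_0^B\qquad\text{for every finite }B\subseteq\cX\setminus\{o\}.
\end{equation}

\medskip

{\it Step 6.} Start from $x\ne o$, and let $M$ be the highest level visited before $T_o$. It is finite almost surely. For $n>\ell(x)$,
\[
\EE_x[e^{\theta T_o};M=n]=\sum_{u\in D_{n-1}}\sum_{w\in S_n}\sum_{v\in D_n}\Gamma_\theta^{D_{n-1}}(x,u)\,q(u,w)\,\Gamma_\theta^{D_n}(w,v)\,q(v,o).
\]
Since $|D_n|\le k(n+1)$, the bound \eqref{eq:uniform} gives
\[
\EE_x[e^{\theta_0T_o};M=n]\le e^{\eps(n+1)/6}\,\PP_x(M=n).
\]
The last probability is at most the mean number of births from level $n-1$ before $T_o$. By \eqref{eq:cycle}, this mean is
\begin{equation}\label{eq:flux}
\sum_{y\in S_{n-1}}\Gamma(x,y)\lambda(y)\le K(x)\sum_{y\in S_{n-1}}\pi(y)\lambda(y)\le\bar\lambda K(x)\pi(S_{n-1})=O(e^{-\eps n}).
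\end{equation}
So the sum over $n>\ell(x)$ converges. The term with $n=\ell(x)$ equals $\sum_v\Gamma_{\theta_0}^{D_n}(x,v)q(v,o)$, which is finite. Thus $\EE_xe^{\theta_0T_o}<\infty$ for all $x$, and $\theta_*\ge\theta_0$.
\end{proof}

\begin{remark}
The lower bound uses Assumption \ref{as:birth} only in \eqref{eq:flux}. It therefore holds for arbitrary rates if $\pi(S_n)$ is replaced by $\sum_{y\in S_n}\pi(y)\lambda(y)$ in the definition of $\sigma$. Necessity does require the assumption. For $k=1$ and $\lambda_n=\mu_n=(n+1)^2$, condition \eqref{eq:classical} holds although $\rho=\sigma=1$. \hfill$\Box$
\end{remark}

\subsection{Examples}
The following examples have bounded rates. They show that each of the three conditions can fail while the other two hold.

\begin{example}
Let $k=1$, $\lambda_n=1/(n+1)$ and $\mu_n=2/(n+1)$. The jump chain is that of an M/M/1 queue with load $1/2$, and $\rho=\sigma=1/2$. The mean holding times are unbounded, so $a=\infty$.
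\end{example}

\begin{example}
Let $\cZ=\{0,\uparrow,\downarrow\}$. In environment $0$, the component $N$ is an M/M/1 queue with arrival rate $1$ and service rate $2$. For each $i\ge1$, add the directed cycle
\[
(i^2,0)\to(i^2,\uparrow)\to\cdots\to(i^2+i,\uparrow)\to(i^2+i,\downarrow)\to\cdots\to(i^2,\downarrow)\to(i^2,0),
\]
with all rates equal to $1$. There are no other states. Then $\pi(n,0)$ is proportional to $2^{-n}$, and $\pi$ is constant on each cycle. So $\sigma=1/2$. The added cycles do not change the time spent at $(n,0)$ before $T_o$, whose mean is at most $1$. It follows that $a\le2$. For $x=(i^2,0)$ and $y=(i^2+i,\uparrow)$, we have $h(x,y)h(y,x)\ge1/4$. Hence $\rho=1$, and $X$ is not exponentially ergodic.
\end{example}

\begin{example}\label{ex:updown}
Consider a buffer that alternately fills and empties. The states are $o=(0,\downarrow)$ and $(n,\uparrow),(n,\downarrow)$ for $n\ge1$. The jumps $o\to(1,\uparrow)$, $(n,\uparrow)\to(n+1,\uparrow)$ and $(n,\downarrow)\to(n-1,\downarrow)$ have rate $1$. The jump $(n,\uparrow)\to(n,\downarrow)$ has rate $\gamma_n\in\{0,1\}$. Put $p_n=2^{-(\gamma_1+\cdots+\gamma_{n-1})}$ and suppose that $\sum_np_n<\infty$. Then
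\[
\pi(n,\uparrow)=\frac{\pi(o)p_n}{1+\gamma_n},\qquad\pi(n,\downarrow)=\pi(o)p_n .
\]
No state is entered twice between visits to $o$, so $a\le1$ and $\rho=0$. The process is exponentially ergodic exactly when $\sigma<1$, that is, when $\{n:\gamma_n=1\}$ has positive lower density.
\end{example}

\section{Exponential Convergence in $L^2$}\label{sec:L2}

We now drop Assumption \ref{as:birth} and allow the root to be any state. For a root $o$ and $y\ne o$, define
\begin{equation}\label{eq:delta}
\delta(o,y)=K(y)\,\|h(\cdot,y)\|\,\|h^*(\cdot,y)\|,\qquad \delta(o)=\sup_{y\ne o}\delta(o,y),\qquad\delta_*=\inf_o\delta(o).
\end{equation}
In terms of the matrices of Remark \ref{rem:matrices},
\[
\delta(o,y)=\frac1{\Gamma(y,y)}\Big(\sum_x\pi(x)\Gamma(x,y)^2\Big)^{1/2}\Big(\sum_x\frac{\Gamma(y,x)^2}{\pi(x)}\Big)^{1/2}.
\]
Let $\cL$ be the generator of $P^t$ in the complex space $L^2(\pi)$, and put
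\[
\tav=\sup\big\{\|f\|/\|\cL f\|:\ f\in\operatorname{Dom}\cL,\ \pi(f)=0,\ f\ne0\big\}.
\]
For reversible processes, $\tav$ is the inverse spectral gap. In general it equals, up to universal factors, the relaxation time of the averages $t^{-1}\int_0^tP^s\,ds$; see \cite[Theorem 7]{EL}.

\subsection{The first scenario: general interaction}

\begin{theorem}\label{thm:L2}
Under Assumption \ref{as:basic}, the following are equivalent:
\begin{itemize}
\item[(i)] $\|P^t-\Pi\|\le Ce^{-ct}$ for some $C,c>0$ and all $t\ge0$;
\item[(ii)] $\delta(o)<\infty$ for some $o$;
\item[(iii)] $\delta(o)<\infty$ for every $o$.
\end{itemize}
Moreover, for every $o$ and $t\ge0$,
\begin{equation}\label{eq:decay}
\|P^t-\Pi\|\le5\exp\Big(-\frac{\pi(o)^2\,t}{80k\,\delta(o)}\Big),
\end{equation}
and
\begin{equation}\label{eq:twosided}
\frac{\delta_*}{176k}\le\tav\le16k\,\delta_* .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:separation}
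The proof uses the level structure only through the following property. There are a map $\ell:\cX\to\NN$ and sets $S_n$ of at most $k$ states such that every path of possible jumps from $x$ to $y$, including its endpoints, meets $S_n$ whenever $n$ lies weakly between $\ell(x)$ and $\ell(y)$. \hfill$\Box$
\end{remark}

\begin{proof}
We first estimate the operator $\Gamma f(x)=\sum_y\Gamma(x,y)f(y)$, and then compare it with the process that is not stopped at the root.

\medskip

{\it Step 1.} We show that
\begin{equation}\label{eq:green}
\delta(o)\le\|\Gamma\|\le16k\,\delta(o).
\end{equation}
The kernel of $\Gamma$ with respect to $\pi$ is $g(x,y)=\Gamma(x,y)/\pi(y)$. For $w\ne o$, put
\[
g_w(x,y)=h(x,w)g(w,y)=K(w)\,h(x,w)\,h^*(y,w),
\]
where we used \eqref{eq:cycle}. This kernel has rank one and norm $\delta(o,w)$. It counts the time spent at $y$ between $T_w$ and $T_o$, so $0\le g_w\le g$. This gives the lower bound. If $n$ lies weakly between $\ell(x)$ and $\ell(y)$, the process meets $S_n$ no later than $y$. Hence
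\[
g(x,y)\le\sum_{w\in S_n\setminus\{o\}}g_w(x,y).
\]
The upper bound now follows from Lemma \ref{lem:cut}.

\medskip

{\it Step 2.} Put $p=\pi(o)$ and $u_s(x)=\EE_xe^{-sT_o}$ for $\operatorname{Re}s\ge0$. We show that
\begin{equation}\label{eq:char}
|\pi(u_{i\omega})|\ge p^2/4,\qquad\omega\in\mathbb R .
\end{equation}
It is enough to consider $\omega>0$. By \eqref{eq:cycle}, $\PP_\pi(T_o>t)=p\sum_{x\ne o}q(o,x)\,\EE_x(T_o-t)^+$. So the law of $T_o$ under $\PP_\pi$ consists of an atom $p$ at zero and a mixture of uniform laws on intervals starting at zero. Thus there is a measure $m$ of mass $1-p$ on $(0,\infty)$, depending on $\omega$, with
\[
\pi(u_{i\omega})=p+\int\frac{\sin v}{v}\,m(dv)-i\int\frac{1-\cos v}{v}\,m(dv).
\]
If $\sin v<0$, then $v>2$, and $(\sin v)^2/v^2\le2(1-\cos v)/v^2\le(1-\cos v)/v$. Let $\xi=|\pi(u_{i\omega})|\le1$. By the Cauchy--Schwarz inequality, the real part of $\pi(u_{i\omega})$ is at least $p-\sqrt\xi$. Therefore $p\le\xi+\sqrt\xi\le2\sqrt\xi$, which is \eqref{eq:char}.

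\medskip

{\it Step 3.} For $\operatorname{Re}s>0$, let $R_s=(s-\cL)^{-1}$ and $R_s^of(x)=\EE_x\int_0^{T_o}e^{-st}f(X(t))\,dt$. The strong Markov property gives
\begin{equation}\label{eq:resolvent}
R_sf=R_s^of+R_sf(o)\,u_s .
\end{equation}
Suppose that $\|\Gamma\|<\infty$. Since $|R^o_sf|\le\Gamma|f|$, we have $\|R_s^o\|\le\|\Gamma\|$. Take $f\in\operatorname{Dom}\cL$ with $\pi(f)=0$, and set $v_s=R_s^o(s-\cL)f$. By \eqref{eq:resolvent}, $f=v_s+f(o)u_s$. Fix $\omega\in\mathbb R$. For $s$ near $i\omega$ we have $\pi(u_s)\ne0$, and so
\[
f=v_s-\frac{\pi(v_s)}{\pi(u_s)}\,u_s,\qquad\|v_s\|\le\|\Gamma\|\,\|(s-\cL)f\| .
\]
Let $s\to i\omega$. From $|u_s|\le1$ and \eqref{eq:char}, we get
\begin{equation}\label{eq:axis}
\|f\|\le5p^{-2}\,\|\Gamma\|\,\|(i\omega-\cL)f\| .
\end{equation}
When $\omega=0$, we have $u_s\to1$ in $L^2(\pi)$, and $\|v_s-\pi(v_s)\|\le\|v_s\|$. This gives the better bound $\tav\le\|\Gamma\|$. With \eqref{eq:green}, it proves the upper bound in \eqref{eq:twosided}.

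By \cite[Theorem 1.3]{Wei}, if the generator $A$ of a strongly continuous contraction semigroup on a Hilbert space satisfies $\|(i\omega-A)f\|\ge\Psi\|f\|$ for all real $\omega$ and all $f\in\operatorname{Dom}A$, then $\|e^{tA}\|\le5e^{-\Psi t}$. We apply this on the subspace of functions with mean zero. Then \eqref{eq:axis} and \eqref{eq:green} yield \eqref{eq:decay}. In particular, (ii) implies (i).

\medskip

{\it Step 4.} Statement (i) implies $\tav<\infty$, because $f=-\int_0^\infty P^t\cL f\,dt$ when $\pi(f)=0$. From now on assume only that $\tav<\infty$. Put
\[
s=\frac1{4\tav},\qquad U=sR_s,\qquad U^o=sR_s^o,\qquad\eta=\eta(o)=\pi(u_s)\in(0,1].
\]
We show that
\begin{equation}\label{eq:converse}
\delta(o)\le\|\Gamma\|\le44\,\tav/\eta(o).
\end{equation}
If $\pi(f)=0$, dissipativity of $\cL$ gives $\|\cL Uf\|\le\|(s-\cL)Uf\|=s\|f\|$. Hence
\begin{equation}\label{eq:quarter}
\|U-\Pi\|\le1/4 .
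\end{equation}
By time reversal, $\pi(U^of)=\pi(f(1-u_s^*))$. Taking $f=1$ shows that $\pi(u_s^*)=\eta$. Integrating \eqref{eq:resolvent} against $\pi$ now gives $Uf(o)=\pi(fu_s^*)/\eta$. Thus, for nonnegative $f_1,f_2$ of norm one,
\begin{equation}\label{eq:rankone}
\langle f_1,U^of_2\rangle=\langle f_1,Uf_2\rangle-\eta^{-1}\pi(f_1u_s)\,\pi(f_2u_s^*).
\end{equation}
Let $\alpha_j=\|f_j-\pi(f_j)\|$, so that $\pi(f_j)=(1-\alpha_j^2)^{1/2}$. By \eqref{eq:quarter},
\[
\langle f_1,Uf_2\rangle\le\pi(f_1)\pi(f_2)+\tfrac14\alpha_1\alpha_2\le1-\tfrac38(\alpha_1^2+\alpha_2^2).
\]
If $\alpha_1^2+\alpha_2^2\ge\eta/4$, then \eqref{eq:rankone} is at most $1-3\eta/32$. Otherwise, since $\|u_s\|^2\le\eta$,
\[
\pi(f_1u_s)\ge\pi(f_1)\eta-\alpha_1\sqrt\eta\ge\tfrac12(\sqrt3-1)\eta\ge\eta/3 .
\]
Likewise $\pi(f_2u_s^*)\ge\eta/3$, and \eqref{eq:rankone} is at most $1-\eta/9$. As $U^o$ has a nonnegative kernel, the two cases give $\|U^o\|\le1-\eta/11$. The Erlang densities with rate $s$ and orders $1,2,\ldots$ sum to $s$, so $\Gamma=s^{-1}\sum_{j\ge1}(U^o)^j$. This proves \eqref{eq:converse}. In particular, (i) implies (iii).

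\medskip

{\it Step 5.} Choose $n$ such that $A_-=\{\ell<n\}$ and $A_+=\{\ell>n\}$ both have probability at most $1/2$. Let $\zeta$ be an independent exponential time with rate $s$. If $T_{S_n}>\zeta$, then $X(0)$ and $X(\zeta)$ lie both in $A_-$ or both in $A_+$. By \eqref{eq:quarter},
\[
\PP_\pi(T_{S_n}>\zeta)\le\sum_\pm\langle\one_{A_\pm},U\one_{A_\pm}\rangle\le\sum_\pm\big(\pi(A_\pm)^2+\tfrac14\pi(A_\pm)\big)\le\frac34 .
\]
Since $\eta(o)=\PP_\pi(T_o\le\zeta)$, some $o\in S_n$ has $\eta(o)\ge1/(4k)$. For this root, \eqref{eq:converse} gives $\delta(o)\le176k\,\tav$. This completes the proof of \eqref{eq:twosided}.
\end{proof}

\subsection{The second scenario: product form}

\begin{assumption}\label{as:balance}
Whenever $\ell(x)\ne\ell(y)$, we have $\pi(x)q(x,y)=\pi(y)q(y,x)$.
\end{assumption}

This holds for the models \eqref{eq:PSS}, because $r_n(z)\lambda_n(z)=r_{n+1}(z)\mu_{n+1}(z)$. It also holds for all reversible processes. The motion within a level need not be reversible.

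\begin{theorem}\label{thm:product}
Under Assumptions \ref{as:basic} and \ref{as:balance}, the process $X$ is exponentially ergodic if and only if $\delta_*<\infty$. In that case, for all $x$ and $t\ge0$,
\begin{equation}\label{eq:product}
2\sqrt{\pi(x)}\ \|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\|P^t-\Pi\|\le\exp\Big(-\frac t{16k^3\delta_*}\Big).
\end{equation}
If Assumption \ref{as:birth} also holds, then $X$ is exponentially ergodic if and only if the constant $a$ in \eqref{eq:three} is finite.
\end{theorem}

\begin{proof}
For real $f$, put $c(x,y)=\pi(x)q(x,y)$ and
\begin{equation}\label{eq:energy}
\cE(f)=\frac12\sum_{x\ne y}c(x,y)\big(f(x)-f(y)\big)^2 .
\end{equation}
The first inequality in \eqref{eq:product} holds because $\|\one_A-\pi(A)\|\le1/2$ for every set $A$. The rest is proved in three steps.

\medskip

{\it Step 1.} Suppose that for some root $o$ and some $\gamma>0$,
\begin{equation}\label{eq:hardy}
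\gamma\|f\|^2\le\cE(f)\quad\text{for all finitely supported $f$ with $f(o)=0$.}
\end{equation}
We show that $\|P^t-\Pi\|\le e^{-\gamma t}$. For $L>\ell(o)$, let $\chi_L(x)=\PP_x(T_o<T_{\{\ell\ge L\}})$. These functions have finite support and increase to $1$. Since $\pi Q=0$, and $Q\chi_L=0$ on the support of $\chi_L$ away from $o$,
\[
\cE(\chi_L)=\langle\chi_L,-Q\chi_L\rangle=\sum_{y\ne o}c(o,y)\big(1-\chi_L(y)\big)\to0 .
\]
For bounded $f$ we have $\cE(f\chi_L)^{1/2}\le\cE(f)^{1/2}+\sup|f|\,\cE(\chi_L)^{1/2}$. So \eqref{eq:hardy} extends to bounded $f$ vanishing at $o$, and by truncation to all such $f$. For real $f\in\operatorname{Dom}\cL$ with mean zero, Fatou's lemma then gives
\[
\langle f,-\cL f\rangle=\lim_{t\downarrow0}\frac1{2t}\,\EE_\pi\big[\big(f(X(t))-f(X(0))\big)^2\big]\ge\cE(f)\ge\gamma\|f-f(o)\|^2\ge\gamma\|f\|^2 .
\]
The claim follows by differentiating $\|P^tf\|^2$.

\medskip

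{\it Step 2.} If $0<\theta<\theta_*$, the function $V(x)=\EE_xe^{\theta T_o}$ satisfies $QV=-\theta V$ away from $o$. By Lemma \ref{lem:cycles}, \eqref{eq:hardy} holds with $\gamma=\theta/k^2$. Hence $\|P^t-\Pi\|\le e^{-\theta_*t/k^2}$. In view of Theorem \ref{thm:L2}, exponential ergodicity implies $\delta_*<\infty$.

Conversely, Kac's formula $\EE_xT_o^j=j!\,\Gamma^j1(x)$ shows that $V=\sum_{j\ge0}\theta^j\Gamma^j1$ belongs to $L^2(\pi)$ when $\theta\|\Gamma\|<1$. By \eqref{eq:green}, $\theta_*\ge1/(16k\delta(o))$. Optimizing over the root gives \eqref{eq:product}.

\medskip

{\it Step 3.} Let Assumption \ref{as:birth} hold. The necessity of $a<\infty$ is part of Theorem \ref{thm:TV}. Suppose that $a<\infty$, and let $f$ be as in \eqref{eq:hardy}. For $x\ne o$, the function $-Qh(\cdot,x)$ equals $1/\Gamma(x,x)$ at $x$ and vanishes outside $\{o,x\}$. Apply Lemma \ref{lem:cycles} with $V=h(\cdot,x)+\eps$ and let $\eps\downarrow0$. We obtain
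\begin{equation}\label{eq:point}
\pi(x)f(x)^2\le ak^2\,\cE(f),\qquad x\in\cX .
\end{equation}
Fix an integer $R\ge8ak^3\bar\lambda$ and put $\psi_x(y)=(1-|\ell(y)-\ell(x)|/R)^+$. Then $\sum_x\psi_x(w)^2\le kR$ for every $w$. If $\ell(w)=\ell(y)+1$, then $\sum_x(\psi_x(y)-\psi_x(w))^2\le2k/R$, and
\[
\big(f(y)\psi_x(y)-f(w)\psi_x(w)\big)^2\le2\psi_x(w)^2\big(f(y)-f(w)\big)^2+2f(y)^2\big(\psi_x(y)-\psi_x(w)\big)^2 .
\]
For such pairs $c(w,y)=c(y,w)$, and the sum of $c(y,w)$ over $w\in S_{\ell(y)+1}$ is at most $\bar\lambda\pi(y)$. Within a level, $\psi_x$ is constant. Applying \eqref{eq:point} to $f\psi_x$ and summing over $x$, we find
\[
\|f\|^2\le ak^2\sum_x\cE(f\psi_x)\le2ak^3R\,\cE(f)+\frac{4ak^3\bar\lambda}R\,\|f\|^2 .
\]
The last term is at most $\|f\|^2/2$. So \eqref{eq:hardy} holds with $\gamma=1/(4ak^3R)$, and Step 1 applies.
\end{proof}

\subsection{Examples}

\begin{example}
Let $k=1$, $o=0$ and $\varphi_n=\sum_{j<n}(\pi_j\lambda_j)^{-1}$. Then $K(n)=\varphi_n$ and $h(j,n)=h^*(j,n)=\min(\varphi_j/\varphi_n,1)$. Summation by parts gives
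\[
\delta(0,n)=\frac1{\varphi_n}\sum_{j=1}^n(\varphi_j^2-\varphi_{j-1}^2)\sum_{i\ge j}\pi_i .
\]
So $\delta(0)$ lies between the supremum in \eqref{eq:classical} and twice that supremum. Thus Theorem \ref{thm:product} contains the classical criterion.
\end{example}

\begin{example}
In Example \ref{ex:updown}, suppose that $\gamma_j=0$ for $|j-n|\le r<n$, and let $y=(n,\uparrow)$. Then $K(y)=1/\pi(y)$. Each of $h(\cdot,y)$ and $h^*(\cdot,y)$ equals $1$ on $r+1$ states of probability $\pi(y)$. Hence $\delta(o,y)\ge r+1$. If $\{n:\gamma_n=1\}$ has positive lower density and unbounded gaps, convergence is exponential in total variation but not in $L^2(\pi)$. So Assumption \ref{as:balance} cannot be removed from Theorem \ref{thm:product}, even for $k=2$.
\end{example}

\begin{example}
Consider \eqref{eq:PSS} with $\cZ=\{0,1\}$, where $\mathcal A_n$ switches the environment at rate $1$. Let $\mu_{n+1}(z)=2\lambda_n(z)$, with $\lambda_n(z)=1$ when $n+z$ is even and $\lambda_n(z)=1/(n+1)$ otherwise. Then $r_n(z)=2^{-n}$ and $\pi(n,z)=2^{-n-2}$. Both frozen birth-death processes violate \eqref{eq:classical}.

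The joint process is reversible, so $K(x)$ is the effective resistance between $o$ and $x$ for the conductances $c$. Follow the edges with $\lambda_j(z)=1$, switching the environment when needed. This path gives
\[
K(n,z)\le\sum_{j<n}2^{j+2}+4(n+1).
\]
Hence $a\le2$, and the joint process is exponentially ergodic by Theorem \ref{thm:product}.
\end{example}

\section{Dependence on the Size of the Environment}\label{sec:width}

A \emph{path decomposition} of a finite graph is a sequence of vertex sets $S_0,\ldots,S_L$ with two properties. Every edge lies within one of the sets, and for every vertex $x$, the set $\{n:x\in S_n\}$ is a nonempty interval. The \emph{pathwidth} is the least possible value of $\max_n|S_n|-1$.

For a finite connected graph $\cG$ with at least two vertices, let $\kappa(\cG)$ be the supremum of $\tav/\delta_*$ over all irreducible continuous-time chains on its vertices that jump only along its edges.

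\begin{theorem}\label{thm:width}
{\rm (i)} For every $k\ge2$, there is a finite reversible process with $k$ environment states and no simultaneous jumps for which $\tav\ge(k-1)\delta_*/25$. There is another such process for which $\tav\le2\delta_*/k$.

{\rm (ii)} If $\cG$ has pathwidth $w$, then
\[
\frac{\lfloor\log_2(w+2)\rfloor-1}{24}\le\kappa(\cG)\le16(w+1).
\]
In particular, $\kappa$ is bounded on a class of finite connected graphs if and only if the class has bounded pathwidth.
\end{theorem}

\begin{proof}
{\it Step 1.} Take a path decomposition with sets of size at most $w+1$. For each vertex $x$, choose $\ell(x)$ with $x\in S_{\ell(x)}$. The index intervals of adjacent vertices intersect, so along any path their union is an interval. Thus the property in Remark \ref{rem:separation} holds with $k=w+1$, and \eqref{eq:twosided} gives $\kappa(\cG)\le16(w+1)$.

\medskip

{\it Step 2.} Suppose that $\cG$ has the complete binary tree of depth $d\ge1$ as a minor. This means that the tree vertices correspond to disjoint connected sets in $\cG$, called branch sets, and that each tree edge is represented by an edge between the corresponding sets. Since $\cG$ is connected, we may enlarge the branch sets so that they cover all vertices. We construct reversible chains, indexed by $M$, for which
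\begin{equation}\label{eq:ratio}
\liminf_{M\to\infty}\ \tav/\delta_*\ge d/24 .
\end{equation}

Give conductance $M$ to each edge inside a branch set. For each tree edge between depths $j-1$ and $j$, give conductance $2^{-j}$ to one representing edge. Give conductance $1/M$ to all other edges. Assign probability $1/2$ to the top branch set and probability $2^{-j}/(2d)$ to each branch set at depth $j\ge1$, spread evenly over the set. This defines $\pi$, and we put $q(x,y)=c(x,y)/\pi(x)$ for $x\ne y$. Choose $o$ in the top branch set.

If $\mathcal R$ denotes effective resistance, then
\[
g(x,y)=\tfrac12\big(\mathcal R(o,x)+\mathcal R(o,y)-\mathcal R(x,y)\big),\qquad\delta(o,y)=\frac{\sum_x\pi(x)g(x,y)^2}{g(y,y)} .
\]
As $M\to\infty$, these resistances converge to those of the tree, by the Dirichlet and Thomson principles. So $g(x,y)\to\varrho_i:=2^{i+1}-2$, where $i$ is the depth of the last common ancestor of the two branch sets. If $y$ lies in the top branch set, then $\delta(o,y)\le g(y,y)\to0$. A subtree rooted at depth $i\ge1$ has probability at most $2^{-i-1}$. Hence, for $y$ at depth $j\ge1$,
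\[
\lim_{M\to\infty}\delta(o,y)\le\frac1{\varrho_j}\sum_{i=1}^j2^{-i-1}\varrho_i^2\le\frac1{\varrho_j}\sum_{i=1}^j2^{i+1}=2 .
\]

Now let $f(x)$ be the depth of the branch set containing $x$. Then $\cE(f)\to d$. Since $f$ vanishes on a set of probability $1/2$,
\[
\|f-\pi(f)\|^2\ge\frac12\|f\|^2=\frac1{4d}\sum_{j=1}^dj^2\ge\frac{d^2}{12}.
\]
By reversibility, $\tav\ge\|f-\pi(f)\|^2/\cE(f)$. This proves \eqref{eq:ratio}.

\medskip

{\it Step 3.} By \cite{BRST}, a graph of pathwidth at least $m-1$ has every forest with $m$ vertices as a minor. The binary tree of depth $d$ has $2^{d+1}-1$ vertices. So we may take $d=\lfloor\log_2(w+2)\rfloor-1$ in Step 2, the case $d=0$ being trivial. This completes (ii).

For (i), put $d=k-1$ and $\cX=\{0,\ldots,2^d-1\}\times\{0,\ldots,d\}$. Join $(n,z)$ to $(n+1,z)$ and to each $(n,z')$. The sets $I\times\{j\}$, where $I$ is a dyadic interval of length $2^{d-j}$, are the branch sets of a binary tree of depth $d$. The first claim follows from \eqref{eq:ratio} with $M$ large.

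For the second claim, take a single level with $k$ states and all jump rates equal to $1/k$. Then $\tav=1$, $K(y)=2k$, and $h(x,y)=1/2$ for $x\notin\{o,y\}$. Hence $\delta_*=(k+2)/2$.
\end{proof}

\section{Appendix}

\subsection{Appendix A: A Cut Lemma}

\begin{lemma}\label{lem:cut}
Let $\ell:\cX\to\NN$, let $g$ be a nonnegative kernel on $\cX$, and let $H<\infty$. Suppose that for every $n$ there are finitely many nonnegative functions $a_{n,i},b_{n,i}$ such that $\sum_i\|a_{n,i}\|\,\|b_{n,i}\|\le H$ and
\[
g(x,y)\le\sum_ia_{n,i}(x)\,b_{n,i}(y)\quad\text{whenever $n$ lies weakly between $\ell(x)$ and $\ell(y)$.}
\]
Then the operator with kernel $g$ with respect to $\pi$ has norm at most $16H$.
\end{lemma}

\begin{proof}
Let $f_1,f_2\ge0$ have finite support and norm one. Write $\|f\|_j$ for the norm of $f\one_{\{\ell=j\}}$. Put $m_j=\|f_1\|_j^2+\|f_2\|_j^2$ and $m[j,l]=m_j+\cdots+m_l$. Then $\sum_jm_j=2$. Indices with $m_j=0$ contribute nothing and are omitted below. By symmetry, it suffices to prove that
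\[
\Sigma:=\sum_{\ell(x)\le\ell(y)}\pi(x)f_1(x)\,g(x,y)\,f_2(y)\pi(y)\le8H .
\]
In each term with $\ell(x)=j$ and $\ell(y)=l$, insert $1=\sum_{n=j}^lm_n/m[j,l]$. In the summand with index $n$, use the hypothesis for that $n$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cutsum}
\Sigma\le\sum_nm_n\sum_i\ \sum_{j\le n\le l}\frac{\sqrt{m_jm_l}}{m[j,l]}\,\|a_{n,i}\|_j\,\|b_{n,i}\|_l .
\end{equation}

Fix $n$ and $i$. The intervals $J_j=(m[j,n]-m_j,\,m[j,n]]$ with $j\le n$ are disjoint. So are the intervals $J_l'=(m[n,l]-m_l,\,m[n,l]]$ with $l\ge n$. Define $A=\|a_{n,i}\|_j/\sqrt{m_j}$ on $J_j$ and $B=\|b_{n,i}\|_l/\sqrt{m_l}$ on $J_l'$, and set both to zero elsewhere. Their norms in $L^2(0,\infty)$ are at most $\|a_{n,i}\|$ and $\|b_{n,i}\|$. For $(u,v)\in J_j\times J_l'$ we have $\max(u,v)\le m[j,l]$. Hence the innermost sum in \eqref{eq:cutsum} is at most
\[
\int_0^\infty\!\!\int_0^\infty\frac{A(u)B(v)}{\max(u,v)}\,du\,dv\le4\,\|a_{n,i}\|\,\|b_{n,i}\| .
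\]
Here we applied the classical Hardy inequality, with constant $2$, on each of the regions $u<v$ and $v<u$. Summing over $i$ and $n$ gives $\Sigma\le8H$.
\end{proof}

\subsection{Appendix B: A Cycle Lemma}

\begin{lemma}\label{lem:cycles}
Let Assumptions \ref{as:basic} and \ref{as:balance} hold, and let $\cE$ be given by \eqref{eq:energy}. For every $V:\cX\to(0,\infty)$ and every finitely supported real $f$,
\[
\sum_x\pi(x)f(x)^2\,\frac{-QV(x)}{V(x)}\le k^2\,\cE(f).
\]
\end{lemma}

\begin{proof}
Since $\cE(|f|)\le\cE(f)$, we may assume that $f\ge0$. The left side equals
\[
\sum_{x\ne y}c(x,y)f(x)^2\big(1-V(y)/V(x)\big).
\]
By Assumption \ref{as:balance}, the flow $c$ between different levels is a nonnegative combination of cycles of length two. Since $\pi Q=0$, the remaining flow is a circulation within each level. It is therefore a finite nonnegative combination of simple directed cycles of length at most $k$ in each level.

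Consider one cycle $x_1,\ldots,x_l,x_{l+1}=x_1$, and write $f_i=f(x_i)$. By the arithmetic-geometric mean inequality,
\[
\sum_if_i^2\Big(1-\frac{V(x_{i+1})}{V(x_i)}\Big)\le\Delta:=\sum_if_i^2-l\prod_if_i^{2/l}.
\]
It remains to prove that $\Delta\le\frac12k^2\sum_i(f_i-f_{i+1})^2$. For $l=2$ we have $\Delta=(f_1-f_2)^2$, and the bound holds.

Let $3\le l\le k$ and $m=\min_if_i$. If $m>0$, write $f_i=m(1+e_i)$. The inequalities $e^t\ge1+t$ and $\log(1+e_i)\ge e_i-e_i^2/2$ give $l\prod_if_i^{2/l}\ge m^2\sum_i(1+2e_i-e_i^2)$. Thus $\Delta\le2\sum_i(f_i-m)^2$, and this is also true when $m=0$. The cycle joins $x_i$ to a minimum point of $f$ by two arcs, so
\[
(f_i-m)^2\le\Big(\frac12\sum_j|f_j-f_{j+1}|\Big)^2\le\frac l4\sum_j(f_j-f_{j+1})^2 .
\]
Hence $\Delta\le\frac12l^2\sum_j(f_j-f_{j+1})^2$, as required.
\end{proof}

\end{document}
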